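# Data Conflict Resolution Beyond the Skeptic Paradigm

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a community database, users import values from the users they trust and reject values that violate their constraints. Gatterbauer and Suciu proposed three *paradigms* for combining values with constraints. They showed that conflict resolution is hard for two of them and in PTIME for the third, called Skeptic. They left the reason open, and observed that only Skeptic merges beliefs associatively.

This paper determines how far Skeptic can be relaxed. For binary trust networks without ties and any fixed finite domain, we classify all paradigms that satisfy three basic axioms. There are four classes. In them, deciding possible and certain beliefs is, respectively, (I) in NC and in NC, (II) PTIME-complete and in NC, (III) PTIME-complete and coNP-complete, and (IV) NP-complete and coNP-complete. The class depends only on whether the paradigm ever forgets a constraint, and on a directed graph over the data values. Class I consists of Skeptic alone, which is also the only associative paradigm. Hence associativity is not needed for PTIME resolution. Unless NC = PTIME, it characterizes the paradigms whose possible beliefs can be computed in NC.

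## 1. INTRODUCTION

Users of a shared scientific database often disagree. *Trust mappings* let each user rank the colleagues from whom she accepts data [9], and *constraints* let her refuse particular values. Gatterbauer and Suciu [2] gave such networks a semantics based on stable solutions. A value is *possible* for a user if she holds it in some stable solution, and *certain* if she holds it in all of them.

This semantics has a parameter, the *paradigm*, which determines the constraints that travel together with a value. Under `Agnostic` a value carries none. Under `Eclectic` it carries those it has met on its way. Under `Skeptic` it carries a constraint against every other value. For the first two paradigms, possible beliefs are NP-complete and certain beliefs are coNP-complete [2, Theorem 3.4]. The third is in PTIME [2, Theorem 3.5], but it discards much information.

**Example 1.1 (Glyphs).** *Archeologists debate whether a glyph depicts an* `animal`, *a* `cow` *or a* `fish`. *Charlie enters* `animal`. *Bob trusts Charlie, but rejects* `animal` *as too vague. Alice trusts Bob first and Dora second, and Dora enters* `cow`. *Under* `Skeptic`, *Charlie's entry carries a constraint against* `cow`. *Bob passes this constraint on, and Alice receives no value, although nobody has objected to* `cow`.

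A natural repair is to let `animal` *tolerate* `cow` and `fish`, that is, to carry no constraint against them by default. The results of [2] do not tell us whether this is affordable. Section 3.3 of that paper asks why `Skeptic` is easy, and points out that it is the only one of the three paradigms with an associative merge operator. Our repair destroys associativity. Nevertheless it is affordable, while some very similar repairs are not.

**Example 1.2 (Glyphs continued).** *Assume that constraints are never forgotten. If* `animal` *tolerates* `cow` *and* `fish`, *then possible and certain beliefs remain in PTIME. If in addition* `cow` *and* `fish` *tolerate* `animal`, *then certain beliefs become coNP-complete, while possible beliefs remain in PTIME. If we add a value* `zebu` *that both* `animal` *and* `cow` *tolerate, then possible beliefs become NP-complete as well.*

We show that these examples, together with `Skeptic`, exhibit every behavior that can occur. We work with binary networks over a fixed finite domain. As in [2, Definition 3.3], priorities have no ties unless stated otherwise. Our contributions are:

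- We axiomatize paradigms and classify possible and certain beliefs for every paradigm that satisfies the axioms. We also determine the role of associativity (Sect. 2).
- We prove that a single forgotten constraint, or a single transitive triangle of tolerance, makes both problems hard. Two values that tolerate a common third one suffice for certain beliefs (Sect. 3).
- We give quadratic-time algorithms for all remaining cases, and NC algorithms for those that we do not prove PTIME-hard. We also locate the boundary of PTIME when ties are allowed (Sect. 4).

## 2. PARADIGMS FOR CONFLICT RESOLUTION

Let $D$ be a finite set of values. A *belief* is either positive, $v+$, or negative, $v-$, where $v\in D$. Two beliefs *conflict* if they are distinct positive beliefs, or if they are $v+$ and $v-$. A set of beliefs without conflicts is *consistent*. The *preferred union* $X\,\vec\cup\,Y$ of two consistent sets consists of $X$ and those beliefs of $Y$ that conflict with no belief of $X$.

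Each paradigm in [2] is specified by a normal form. The following axioms are ours, and all three paradigms satisfy them.

**Definition 2.1 (Paradigm).** *A paradigm is a map* $\mathrm{Norm}$ *from consistent sets to consistent sets with the following properties, where* $\langle v\rangle:=\mathrm{Norm}(\{v+\})$:

- (N1) *If $X$ has no positive belief, then* $\mathrm{Norm}(X)=X$.
- (N2) *If $v+\in X$, then* $v+\in\langle v\rangle\subseteq \mathrm{Norm}(X)\subseteq X\cup\langle v\rangle$.
- (N3) $\mathrm{Norm}(\mathrm{Norm}(X))=\mathrm{Norm}(X)$.

Thus a value always comes with its default constraints. A user who holds it may keep or drop further constraints by any idempotent rule, but may not invent new ones.

A set is *valid* if Norm fixes it. For valid sets we write
$$X\cdot Y=\mathrm{Norm}(X\,\vec\cup\,Y).$$
Products without parentheses associate to the right. The axioms immediately give:

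- (F1) $X\cdot Y\subseteq X\cup Y$.
- (F2) $v+\in X\cdot Y$ iff either $v+\in X$, or $v+\in Y$ and $X$ contains neither $v-$ nor a positive belief.
- (F3) If $X\cdot Y$ has no positive belief, then it contains all negative beliefs of $X$ and $Y$.

### 2.1 Problem Statements

A *binary trust network* is a directed graph of users. Each user $x$ has at most two parents, a preferred parent $y$ and a non-preferred parent $z$. Edges point from parents to children. Each user has an explicit set $B_0(x)$, which is either some $\langle v\rangle$ or a possibly empty set of negative beliefs.

**Definition 2.2 (Stable solution [2]).** *A stable solution assigns a valid set $B(x)$ to each user so that:*

1. $B(x)=B_0(x)\cdot(B(y)\cdot B(z))$, *where a missing parent contributes* $\emptyset$.
2. *Every $\beta\in B(x)$ has a* lineage*: a path $x_0\to\dots\to x_k=x$ with $\beta\in B_0(x_0)$ and $\beta\in B(x_i)$ for all $i$.*

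Fix $D$ and a paradigm. The input to our problems is a network, a user $x$ and a value $t$. POSSIBLE asks whether $t+\in B(x)$ for some stable solution, and CERTAIN asks whether this holds for all stable solutions. Stability can be checked in PTIME, so the problems are in NP and coNP, respectively.

### 2.2 Tolerance and Forgetting

**Definition 2.3 (Tolerance graph).** *A value $v$* tolerates *a value $w\ne v$, written $v\rightsquigarrow w$, if $w-\notin\langle v\rangle$. These arcs form the* tolerance graph *on $D$. A* triangle *consists of arcs $v\rightsquigarrow u$, $v\rightsquigarrow t$ and $u\rightsquigarrow t$.*

Note that a directed 3-cycle is not a triangle in this sense.

**Definition 2.4 (Forgetful / lossless).** *A paradigm is* forgetful *if $\mathrm{Norm}(K)\ne K$ for some $v$ and some consistent $K\supseteq\langle v\rangle$. Otherwise it is* lossless.

In a lossless paradigm the preferred union of valid sets is valid. Hence $X\cdot Y=X\,\vec\cup\,Y$, and (F3) can be strengthened:

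- (F4) If the paradigm is lossless, $v-\in X\cup Y$ and $v+\notin X\cdot Y$, then $v-\in X\cdot Y$.

Every loopless directed graph on $D$ is the tolerance graph of a lossless paradigm: define $\langle v\rangle$ accordingly and put $\mathrm{Norm}(X)=X\cup\langle v\rangle$ when $v+\in X$. `Skeptic` is the unique paradigm without arcs. `Eclectic` is the lossless paradigm with all arcs. `Agnostic` also has all arcs, but maps every set containing $v+$ to $\{v+\}$.

### 2.3 The Complexities

**Theorem 2.5 (Classification).** *For every paradigm over a fixed finite domain, the complexity on binary trust networks without ties is as follows. Degrees and triangles refer to the tolerance graph.*

| Class | Paradigm | POSSIBLE | CERTAIN |
|---|---|---|---|
| I | no arcs (`Skeptic`) | in NC | in NC |
| II | lossless, maximum in-degree 1 | PTIME-complete | in NC |
| III | lossless, triangle-free, maximum in-degree at least 2 | PTIME-complete | coNP-complete |
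| IV | forgetful, or has a triangle | NP-complete | coNP-complete |

The lower bounds are Theorems 3.2–3.4, and the upper bounds are Theorems 4.4 and 4.6. We first record two consequences.

**Corollary 2.6 (Associativity).** *The product is associative iff the paradigm is* `Skeptic`. *Hence, if NC ≠ PTIME, then POSSIBLE is in NC iff the product is associative.*

*Proof.* Under `Skeptic`, $X\cdot Y$ gives each value its sign in $X$ if it has one, and otherwise its sign in $Y$. This operation is associative. If $v\rightsquigarrow w$, then $(\{v-\}\cdot\langle v\rangle)\cdot\langle w\rangle$ contains $w+$, whereas $\{v-\}\cdot(\langle v\rangle\cdot\langle w\rangle)$ does not. □

**Corollary 2.7 (Symmetric paradigms).** *If $|D|\ge3$, then every paradigm other than* `Skeptic` *that is invariant under permutations of $D$ lies in class IV. If $|D|=2$, then* `Agnostic` *lies in class IV and* `Eclectic` *lies in class II.*

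*Proof.* An invariant tolerance graph is empty or complete. A complete graph has a triangle if $|D|\ge3$, and has in-degree 1 if $|D|=2$. `Agnostic` is forgetful whenever $|D|\ge 2$. □

The hardness proof in [2] uses six values. Corollary 2.7 gives the exact thresholds: two values for `Agnostic` and three for `Eclectic`.

## 3. HARD PARADIGMS

### 3.1 Products and Oscillators

We build networks in stages, with no edges from later to earlier stages. A set written in an expression denotes a parentless user with that explicit set. All other users have empty explicit sets.

The expression $a\cdot b$ denotes a new user with preferred parent $a$ and non-preferred parent $b$. By (F1), every stable solution extends uniquely to this user. The *oscillator* $\mathrm{osc}(a,b)$ of [2] consists of two new users $o=o'\cdot a$ and $o'=o\cdot b$. Its output is $o$.

**Lemma 3.1 (Oscillators).** *Fix a stable solution of the earlier stages, in which $a$ holds $X$ and $b$ holds $Y$.*

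*(a) Let $P=\langle v\rangle$ and $Q=(P\setminus\{v+\})\cup\{v-\}$. If $X,Y\in\{P,Q\}$, then the stable extensions are exactly those in which $o,o'$ both hold $X$ or both hold $Y$.*

*(b) In a lossless paradigm, giving both $o$ and $o'$ the set $X\cdot Y$ is a stable extension. The same is true of $Y\cdot X$.*

*Proof.* (a) On $\{P,Q\}$ the product returns its first argument, so the stated extensions are stable.

Conversely, lineage confines the beliefs of $o,o'$ to $P\cup Q$. If one of them has $v+$, then both hold $P$, and lineage requires $P\in\{X,Y\}$. Otherwise, by (F3), they hold the same set, and this set contains the negative beliefs of $X$. It also contains $v-$: this is immediate if $X=Q$, and follows from (F2) if $X=P$. So both hold $Q$, and lineage requires $Q\in\{X,Y\}$.

(b) We have $(X\cdot Y)\cdot X=(X\cdot Y)\cdot Y=X\cdot Y$. Each belief of this set enters the cycle from $a$ or from $b$, and so has a lineage. The case $Y\cdot X$ is symmetric. □

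Given a target value $t$, call a set *clear* if it contains neither $t-$ nor a positive belief. By (F2), a product $X_1\cdots X_m$ contains $t+$ iff it has a factor that is not clear and the first such factor contains $t+$.

### 3.2 The Reductions

**Theorem 3.2 (Two tolerating values).** *If the paradigm is lossless and some value has in-degree at least 2, then CERTAIN is coNP-hard.*

*Proof.* Let $u\rightsquigarrow t$ and $w\rightsquigarrow t$ with $u\ne w$. We reduce from the tautology problem for DNF formulas. For each variable create $x_i=\mathrm{osc}(\langle u\rangle,\langle w\rangle)$. Represent its positive literal by $\{u-\}\cdot x_i$ and its negative literal by $\{w-\}\cdot x_i$. The belief $t-$ will occur nowhere in the network.

The positive literal is clear unless $x_i$ has $w+$. The negative literal is clear unless $x_i$ has $u+$. Hence in every stable solution the clear literals include the true literals of some truth assignment. By Lemma 3.1(b), every assignment has a stable solution in which exactly its true literals are clear.

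Represent a term with literals $\ell_1,\dots,\ell_k$ by
$$\{u-,w-\}\cdot(\ell_1\cdots\ell_k\cdot\langle t\rangle).$$
This user has $t+$ if all the literals are clear, and is clear otherwise. The product of all terms therefore has $t+$ iff some term has only clear literals. So $t+$ is certain there iff the formula is a tautology. □

**Theorem 3.3 (Forgetting and triangles).** *If the paradigm is forgetful or has a triangle, then POSSIBLE is NP-hard and CERTAIN is coNP-hard.*

*Proof.* We first choose values $v,t$ and a set $R$.

- If the paradigm is forgetful, take a consistent $K\supseteq\langle v\rangle$ and $t-\in K\setminus\mathrm{Norm}(K)$. Put $R=K\setminus\{v+\}$. By (N2), $v\rightsquigarrow t$.
- Otherwise take a triangle $v\rightsquigarrow u$, $v\rightsquigarrow t$, $u\rightsquigarrow t$, and put $R=\langle u\rangle$.

Define $P,Q$ from $v$ as in Lemma 3.1(a). Then $Q$ is clear and $P$ is not.

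We reduce from satisfiability of CNF formulas in which each clause is all-positive or all-negative, which is NP-complete [3]. Each variable is represented by $\mathrm{osc}(P,Q)$, with $P$ standing for true. Each clause is represented by a chain of oscillators over its variables. By Lemma 3.1(a), the output of the chain copies an arbitrary one of these variables.

Let $a_1,\dots,a_k$ be the outputs for the positive clauses and $b_1,\dots,b_l$ those for the negative clauses. Call a stable solution *good* if every $a_i$ holds $P$ and every $b_j$ holds $Q$. A good solution exists iff the formula is satisfiable.

*Possible beliefs.* Let $g(a)=\{v-\}\cdot(a\cdot R)$. The set $P\cdot R$ contains $v+$ but not $t-$. In the forgetful case this holds because $P\cdot R=\mathrm{Norm}(K)$, and in the triangle case by (F1). So $g(P)$ is clear. On the other hand, $g(Q)$ contains $t-$ in the forgetful case and $u+$ in the triangle case. Therefore
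$$g(a_1)\cdots g(a_k)\cdot b_1\cdots b_l\cdot\langle t\rangle$$
has $t+$ exactly in the good solutions.

*Certain beliefs.* A lossless paradigm with a triangle is covered by Theorem 3.2, so assume that the paradigm is forgetful. Let
$$h(a)=\{v-\}\cdot(a\cdot\langle t\rangle),\qquad e=\{v-\}\cdot(b_1\cdots b_l\cdot R).$$
Then $h(P)$ is clear and $h(Q)$ contains $t+$.

If all $b_j$ hold $Q$, then $e$ has $t-$ by (F3). Otherwise let $j$ be the largest index for which $b_j$ holds $P$. The product to the right of $b_j$ is $R$ or $R\cup\{v-\}$. Hence the product starting at $b_j$ equals $\mathrm{Norm}(K)$, which lacks $t-$. No factor further left contains $t-$, and $v+$ is finally rejected. So $e$ is clear. It follows that
$$h(a_1)\cdots h(a_k)\cdot e\cdot\langle t\rangle$$
lacks $t+$ exactly in the good solutions. □

**Theorem 3.4 (One tolerated value).** *If the paradigm is lossless and has an arc, then POSSIBLE is PTIME-hard under logspace reductions.*

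*Proof.* Let $u\rightsquigarrow t$. We reduce from the evaluation of monotone Boolean circuits, which is PTIME-complete [4]. True inputs become $\langle t\rangle$ and false inputs become $\{t-\}$. The gates become
$$\mathrm{AND}(a,b)=\bigl(\{u-\}\cdot(\langle u\rangle\cdot a)\bigr)\cdot b,\qquad \mathrm{OR}(a,b)=\mathrm{osc}(a,b).$$
We show by induction that, in every stable solution, each gate output contains $t+$ or $t-$ and has no other positive belief. We also show that it contains $t+$ only if the gate is true.

For AND, the first factor has no positive belief. It is clear if $a$ has $t+$, and it contains $t-$ otherwise, by (F4). So the output has $t+$ if both inputs do, and has $t-$ otherwise.

For OR, lineage shows that any positive belief is $t+$ and comes from an input. Suppose that $o$ has no positive belief. Then $o'$ has none either. Either $a$ has $t-$, or $a$ has $t+$ and $o'$ has $t-$ by (F2). In both cases $o$ has $t-$.

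Finally, Lemma 3.1(b) lets each oscillator adopt $t+$ whenever one of its inputs has it. With these choices, all true gates have $t+$. □

## 4. TRACTABLE PARADIGMS

Throughout this section the paradigm is lossless and triangle-free. We reduce each belief set to the part that matters for the target value $t$. On these parts the product is monotone, which gives extremal solutions. We then show that such partial descriptions extend to stable solutions of the whole network.

For the proofs we allow $B_0(x)$ to be any valid set. We also split each user into two *gates*,
$$\bar x=y\cdot z,\qquad x=B_0(x)\cdot\bar x .$$
Explicit sets and missing parents become *constants*. Gates and constants are the *nodes*. Each gate $g$ has incoming edges from two operands $g_1,g_2$, and lineages start at constants. Splitting does not change the stable solutions: a shortest lineage meets an explicit copy of its belief only at its first user, so it can be routed through the barred gates.

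### 4.1 Views

Fix $t$ and let $T=\{u: u\rightsquigarrow t\}$. Since there is no triangle,
$$w-\in\langle u\rangle\quad\text{for all distinct }u,w\in T.\tag{1}$$

A *view* is $\mathsf{yes}=\{t+\}$, $\mathsf{no}=\{t-\}$, or an *open* view. An open view is a set of beliefs about values in $T$, with at most one sign per value. A view is *proper* if, whenever it contains $u+$ with $u\in T$, it contains $w-$ for all other $w\in T$. A view *excludes* $u\in T$ if it is $\mathsf{yes}$ or contains $u-$.

The view $\varphi(X)$ of a valid set $X$ is $\mathsf{yes}$ if $t+\in X$, and $\mathsf{no}$ if $t-\in X$. Otherwise it is the restriction of $X$ to $T$. By (1), it is proper.

We order views by $\mathsf{no}<\text{open}<\mathsf{yes}$. Open views are compared value by value, with $u+<\text{unmentioned}<u-$. This order is a lattice. The least open view is $T^+=\{u+:u\in T\}$, and the greatest is $T^-=\{u-:u\in T\}$. Define
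$$X\circ Y=\begin{cases}
X&\text{if } X\in\{\mathsf{yes},\mathsf{no}\},\\
\mathsf{no}&\text{if } X\text{ is open and }Y=\mathsf{no},\\
X\cup\{\text{beliefs of }Y\text{ on values unmentioned in }X\}&\text{if }X,Y\text{ are open},\\
\mathsf{yes}&\text{if }X\text{ is open without a positive belief and }Y=\mathsf{yes},\\
X\circ T^-&\text{if }X\text{ is open with a positive belief and }Y=\mathsf{yes}.
\end{cases}$$

An *assignment* $c$ gives a view to each gate, and gives each constant $X$ the view $\varphi(X)$. We write $F(c)$ for the assignment with $F(c)(g)=c(g_1)\circ c(g_2)$. A *view solution* is an assignment of proper views such that $c=F(c)$ and every belief has a lineage in $c$.

**Lemma 4.1 (Projection).** *For valid sets, $\varphi(X\cdot Y)=\varphi(X)\circ\varphi(Y)$. If $B$ is a stable solution, then $\varphi(B)$ is a view solution.*

**Lemma 4.2 (Extremal solutions).** *There is a greatest view solution. If $|T|\le1$, there is also a least one. On a network with $n$ users, each can be computed in time $O(|D|^2n^2)$.*

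**Lemma 4.3 (Lifting).** *Every network has a stable solution. Moreover, every view solution equals $\varphi(B)$ for some stable solution $B$.*

We prove these lemmas in Appendix A.

### 4.2 An Algorithm for Tolerant Paradigms

A node is *supported* for a property if some path from a constant to that node consists of nodes with that property. Algorithm 1 starts with $\mathsf{yes}$ at all gates and withdraws whatever cannot be justified.

> **Algorithm 1: Greatest view solution**
>
> **Input:** a network and a value $t$
>
> **I** Set $c(g)\leftarrow\mathsf{yes}$ for every gate $g$.
>
> **M** While some step applies to some gate $g$, perform the first such step:
>
> - **S1** If $c(g)\not\le F(c)(g)$, replace $c(g)$ by the meet of the two views.
> - **S2** If $c(g)=\mathsf{yes}$ and $g$ is not supported for being $\mathsf{yes}$, set $c(g)\leftarrow T^-$.
> - **S3** If $u\in T$, $u-\in c(g)$ and $g$ is not supported for excluding $u$, delete $u-$ from $c(g)$.

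**Theorem 4.4 (Tolerant resolution).** *For a lossless triangle-free paradigm, POSSIBLE can be decided in time $O(|D|^2n^2)$. The same holds for CERTAIN if all in-degrees are at most 1.*

*Proof.* By Lemmas 4.1 and 4.3, the view solutions are exactly the views of the stable solutions. So $t+$ is possible at $x$ iff the greatest view solution is $\mathsf{yes}$ at $x$. When a least view solution exists, $t+$ is certain at $x$ iff that solution is $\mathsf{yes}$ at $x$. Now apply Lemma 4.2. □

### 4.3 Parallel Resolution

Let $G$ be a directed graph and $R$ a set of nodes without incoming edges. Let $p$ be a partial function that selects an in-neighbor for some of the nodes. A set $W$ is *closed* if:

- $p(x)\in W$ whenever $x\in W$ and $p(x)$ is defined, and
- every node of $W$ is reachable from $R$ by a path inside $W$.

Unions of closed sets are closed, so there is a largest one.

**Lemma 4.5 (Closed sets).** *Given $G$, $R$ and $p$, the largest closed set can be computed in NC.*

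The proof is in Appendix A. Two applications of this lemma give the least view solution.

**Theorem 4.6 (Parallel resolution).** *For a lossless paradigm with all in-degrees at most 1, CERTAIN is in NC. For* `Skeptic`, *POSSIBLE is in NC as well.*

*Proof.* Write $T\subseteq\{u\}$, and let $c$ be the least view solution. Call an assignment $e$ *pessimistic* if:

- $e\ge F(e)$,
- every $\mathsf{no}$ node is supported for being $\mathsf{no}$, and
- every node with view below $\emptyset$ is supported for having a view below $\emptyset$.

The proof of Lemma 4.2 constructs $c$ as the least pessimistic assignment.

The view $\emptyset$ is an identity for $\circ$, and $X\circ Y=\emptyset$ only if $X=Y=\emptyset$. Together with lineage, this shows that a node has view $\emptyset$ in a view solution iff it is unreachable from all constants with nonempty view. We fix these nodes at $\emptyset$ and remove them. Let $f(g)$ be the first remaining operand of a remaining gate $g$.

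*Step 1.* Let $K$ be the largest closed set when $p=f$ and $R$ consists of the constants with view $\{u+\}$. If $T=\emptyset$, then $K=\emptyset$.

If $c(g)=\{u+\}$, then $c(f(g))=\{u+\}$. So the nodes with this view form a closed set and lie in $K$. Conversely, giving $\{u+\}$ to the gates in $K$ and $\mathsf{yes}$ to the other remaining gates is pessimistic. Hence $c\le\{u+\}$ on $K$.

*Step 2.* Let $E$ be the set of nodes reachable from a $\mathsf{yes}$ constant by a path that avoids $K$. By Step 1 and lineage, $E$ contains every $\mathsf{yes}$ node of $c$.

No node of $E$ is open, by induction along such a path. Indeed, a gate outside $K$ does not have view $\{u+\}$, and a gate with a non-open operand does not have view $\{u-\}$.

*Step 3.* Let $W$ be the largest closed set when $R$ consists of the $\mathsf{no}$ constants and $p(g)=f(g)$ is defined only if $f(g)\in E$. We claim that $W$ is the set of $\mathsf{no}$ nodes of $c$.

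If $c(g)=\mathsf{no}$, then $c(f(g))\ne\mathsf{yes}$. If also $f(g)\in E$, then $c(f(g))=\mathsf{no}$ by Step 2. So the $\mathsf{no}$ nodes form a closed set and lie in $W$.

Conversely, let $e$ be $\mathsf{no}$ on $W$ and equal to $c$ elsewhere. A gate $g\in W$ has an operand in $W$. Also $e(f(g))\ne\mathsf{yes}$, since $f(g)$ lies in $W$ or outside $E$. Hence $F(e)(g)=\mathsf{no}$. At the other gates $F(e)\le F(c)=e$, by monotonicity of $\circ$. The support conditions follow from those of $c$ and the closedness of $W$. So $e$ is pessimistic, and $c\le e$ proves the claim.

The $\mathsf{yes}$ nodes of $c$ are therefore $E\setminus W$, which is computable in NC.

For `Skeptic`, only the views $\mathsf{yes}$ and $\mathsf{no}$ remain, and every gate copies $f(g)$. Exchanging these two views, including at the constants, turns the greatest view solution into the least one. □

### 4.4 Discussion and Extensions

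The gap between the two problems in class III has a concrete cause. If $u$ and $w$ rule each other out, then $\mathrm{osc}(\langle u\rangle,\langle w\rangle)$ has a stable solution in which both values are rejected. In this solution, neither value stands in the way of a commonly tolerated value $t$. To make $t$ possible we can use it and avoid choosing between $u$ and $w$. To show that $t$ is certain we must consider both choices.

A tie can force such a choice. Following [2, Definition B.3], a stable solution of a network with ties is a stable solution of any network obtained by breaking the ties.

**Proposition 4.7 (Ties).** *On binary networks with ties, both problems are in PTIME for classes I and II. For classes III and IV, POSSIBLE is NP-complete and CERTAIN is coNP-complete.*

The proof is in Appendix A.

## 5. RELATED WORK

Prioritized trust mappings were used for data sharing by Taylor and Ives [9]. The closest work is that of Gatterbauer and Suciu [2], from which we take the model, the oscillator, and the idea of building gates by blocking one value so that another can pass. Their results concern three individual paradigms, and we know of no later work that settles their question about associativity. Their gates recode truth values at each level of a formula. Our reductions have to work with whichever two or three values witness the hardness of a given paradigm. Our upper bounds do not rely on their algorithms.

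Kosub [5] proves dichotomies for the existence of fixed points in Boolean networks, where there is no lineage requirement. Laekhanukit, Vetta and Wilfong [6] prove hardness results for routing with ranked neighbors and filters. Their filters inspect routes, whereas ours inspect values.

Lemma 4.2 combines Tarski's fixed point argument [8] with the removal of unsupported beliefs. The latter is familiar from the well-founded semantics [10] and from almost-sure reachability in Markov decision processes (see [1]). Lemma 4.5 adapts the idea behind Lovász's parallel algorithm for branchings [7]: grow each component as far as it can grow alone, so that further growth requires a merger.

## 6. CONCLUSIONS

Within Definition 2.1, and unless PTIME = NP, `Skeptic` can be relaxed exactly as follows on binary networks without ties. Constraints must never be forgotten. Certain beliefs then remain tractable iff each value is tolerated by at most one other value. Possible beliefs remain tractable iff the tolerance graph has no transitive triangle. Every relaxation loses associativity and makes possible beliefs PTIME-hard. For a system designer, this means that the values of a tree-shaped taxonomy may tolerate their immediate refinements, but in general not all of their descendants.

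# APPENDIX

## A. PROOFS

In A.1–A.3, the letters $u,w$ denote values in $T$. We use three properties of $\circ$.

- (V1) It is monotone in both arguments.
- (V2) If $X\circ Y$ is $\mathsf{yes}$, is $\mathsf{no}$, contains $u+$, or excludes $u$, then $X$ or $Y$ has the same property.
- (V3) If $X\circ Y$ is open, then $X$ is open and $Y\ne\mathsf{no}$. If in addition $X\circ Y$ has no positive belief, then $Y$ is open.

Properties (V2) and (V3) can be read off the definition. On open views, (V1) holds value by value. The cases in which $X$ is not open or $Y=\mathsf{no}$ are immediate. For $Y=\mathsf{yes}$, use that $X\circ\mathsf{yes}\ge X\circ T^-$, and that raising an open view never creates a positive belief.

### A.1 Projection

**Lemma A.1 (Tracing).** *Let $c=F(c)$ be an assignment of proper views in which every belief $w+$ has a lineage. Let $u-\in c(g)$, and suppose there is a path from a constant to $g$ all of whose open nodes contain $u-$. Then $u-$ has a lineage at $g$.*

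*Proof.* Walk backwards along the path. If the current node is an open gate without a positive belief, then its predecessor is open by (V3), and so contains $u-$. We therefore reach a constant or a node that contains some $w+$ with $w\ne u$. In the second case, continue along the lineage of $w+$. Its nodes contain $u-$ because their views are proper. □

*Proof of Lemma 4.1.* The identity is immediate if $X$ mentions $t$. It follows from (F4) if $X$ does not mention $t$ and $t-\in Y$. So let $\varphi(X)$ be open and $t-\notin Y$.

- If $X$ has a positive belief, its value lies in $T$. By (1), $\varphi(X)$ mentions all of $T$, and both sides equal $\varphi(X)$.
- If $X$ has no positive belief and $t+\in Y$, then both sides are $\mathsf{yes}$.
- Otherwise $\varphi(Y)$ is open, and a belief of $Y$ is rejected only if it is positive and $X$ contains its negation. This agrees with $\circ$ on open views.

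For a stable solution $B$, the assignment $c=\varphi(B)$ is thus proper and satisfies $c=F(c)$. Lineages of $t+$ and $t-$ carry over from $B$.

Let $u+\in c(g)$ and take its lineage in $B$. No node on it has $t+$. No node on it has $t-$ either, since (F4) would carry $t-$ along the path to $g$. So all its nodes are open, and it is a lineage in $c$. For $u-\in c(g)$, apply Lemma A.1 to its lineage in $B$. □

### A.2 Extremal Solutions

*Proof of Lemma 4.2.* Call an assignment *optimistic* if:

1. $c\le F(c)$,
2. every $\mathsf{yes}$ node is supported for being $\mathsf{yes}$, and
3. for each $u$, every node that excludes $u$ is supported for excluding $u$.

Every view solution is optimistic, and so is the assignment that gives $\mathsf{no}$ to all gates. Optimistic assignments are closed under joins. For condition 1 this follows from (V1). For conditions 2 and 3, note that a join has the property in question iff one of its arguments does.

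Let $c$ be the greatest optimistic assignment. We show that it is a view solution. In (b)–(d) we raise some views to obtain an assignment $c'$. By (V1), condition 1 then needs to be checked only at the changed gates.

*(a) The equations hold.* By (V1) and (V2), $F(c)$ is optimistic. Since $F(c)\ge c$, we get $F(c)=c$.

*(b) Every $t-$ has a lineage.* Let $L$ be the set of $\mathsf{no}$ gates without one. Every $\mathsf{no}$ operand of a gate in $L$ also lies in $L$. Raise all gates of $L$ to $T^+$. They now have no $\mathsf{no}$ operand, so $F(c')\ge T^+$ on $L$ by (V2). Conditions 2 and 3 are unaffected. By maximality, $L=\emptyset$.

*(c) Every $u+$ has a lineage.* Delete $u+$ from all gates at which it has none. Such a gate $g$ now has no operand that contains $u+$. So $F(c')(g)$ lacks $u+$ and is at least $c(g)$. Hence it is at least $c'(g)$. Again $c'$ is optimistic, so nothing was deleted.

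*(d) All views are proper.* Let $u\ne w$. First, every node that contains $w+$ mentions $u$. Indeed, the lineage of $w+$ starts at a constant that contains $u-$, and an open gate mentions every value that one of its open operands mentions.

Now give $w$ the sign $-$ at every gate that contains $u+$. The lineages of $u+$ provide the support required by condition 3.

For condition 1, let $u+\in c(g)$. One possibility is that $u+\in c(g_1)$, so that $w-\in c'(g_1)$. The other is that $c(g_1)$ is open and does not mention $u$, while $u+\in c(g_2)$. Then $w+\notin c'(g_1)$ by the first observation, and $w-\in c'(g_2)$. In both cases $F(c')(g)$, which is at least $c(g)$, excludes $w$. So it is at least $c'(g)$. By maximality, $c'=c$.

*(e) Every $u-$ has a lineage.* Apply Lemma A.1 to the path given by condition 3.

*Running time.* Each step of Algorithm 1 keeps the current assignment above the greatest optimistic one. For S1 this follows from (V1). For S2 and S3, a support path in a smaller assignment is also one in a larger assignment. The final assignment is optimistic, so it is the greatest one. Each gate is lowered $O(|D|)$ times, and an applicable step can be found in time $O(|D|n)$ by graph search.

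*The least solution.* If $T=\{u\}$, the views form the chain
$$\mathsf{no}<\{u+\}<\emptyset<\{u-\}<\mathsf{yes}.$$
If $T=\emptyset$, omit the two views that mention $u$. All views are proper, and $X\circ Y\in\{X,Y\}$.

Recall the pessimistic assignments defined in Sect. 4.3. They include all view solutions and the assignment that gives $\mathsf{yes}$ to all gates, and they are closed under meets. Let $c$ be the least one. Then $F(c)\le c$ is also pessimistic, so $c=F(c)$.

Lower to $T^-$ all $\mathsf{yes}$ gates without a lineage. They then have no $\mathsf{yes}$ operand, so the result is pessimistic. Hence there were no such gates.

Next lower to $\emptyset$ all gates with view $\{u-\}$ and without a lineage. At such a gate the new product is at most $\{u-\}$, and neither operand equals $\{u-\}$. So the product is at most $\emptyset$, the result is pessimistic, and there were no such gates either.

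Finally, a node with view $\{u+\}$ has a support path whose views are $\{u+\}$ or $\mathsf{no}$. By (V3), none of them is $\mathsf{no}$. Lineages of $t-$ exist by definition. So $c$ is a view solution.

To compute it, start with $\mathsf{no}$ at all gates and mirror Algorithm 1. Raise $c(g)$ to $F(c)(g)$ if the latter is larger, raise an unsupported $\mathsf{no}$ to $T^+$, and raise an unsupported $\{u+\}$ to $\emptyset$. The analysis is the same. □

### A.3 Lifting

*Proof of Lemma 4.3.* We make a view solution explicit, and then proceed by induction.

By (1) and (N2), a proper view $X$ satisfies $X\subseteq\mathrm{Norm}(X)$ and $\varphi(\mathrm{Norm}(X))=X$. Moreover, every valid set with view $X$ contains $\mathrm{Norm}(X)$. Given a view solution $c$, define for each user
$$B_0^c(x)=B_0(x)\cup\mathrm{Norm}(c(x)).$$
By Lemma 4.1, the valid set $B_0(x)\cdot\mathrm{Norm}(c(\bar x))$ has view $c(x)$, so it contains $B_0^c(x)$. Thus $B_0^c(x)$ is a consistent union of valid sets, and is valid because the paradigm is lossless. It has view $c(x)$, since it lies between two sets with that view.

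**Claim.** *Every stable solution $B$ for the explicit sets $B_0^c$ is a stable solution for $B_0$, and $\varphi(B(x))=c(x)$ for all users $x$.*

*Views.* We have $B(x)\supseteq B_0^c(x)\supseteq c(x)$. By Lemma 4.1, every belief $\beta$ of $\varphi(B)$ has a lineage in $\varphi(B)$. We show by induction along this lineage that $\beta\in c(x)$ at each of its users $x$.

The first user $x_0$ satisfies $\beta\in\varphi(B_0^c(x_0))=c(x_0)$. Suppose that the lineage continues $q\to\bar x\to x$, where $\beta\in c(q)$ and $q$ is one of the parents $y,z$ of $x$. The set
$$Z=B_0(x)\cdot\bigl(B_0^c(y)\cdot B_0^c(z)\bigr)$$
has view $c(x)$. The belief $\beta$ lies in $B_0^c(q)$. It conflicts with nothing in $B_0^c(y)$, because $B(\bar x)$ contains both $\beta$ and that set. It conflicts with nothing in $B_0(x)$, because $B(x)$ contains both. So $\beta\in Z$.

If $\beta$ is $t+$ or $t-$, this gives $\beta\in c(x)$. Otherwise $B(x)$ does not mention $t$. Then $c(x)$ is open, and again $\beta\in\varphi(Z)=c(x)$.

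We have shown $\varphi(B(x))\subseteq c(x)$. Together with $c(x)\subseteq B(x)$, this gives equality.

*Equations.* Let $Y=B(y)\cdot B(z)$. The set $B_0(x)\cdot Y$ has view $c(x)$, and therefore
$$B_0(x)\subseteq B_0^c(x)\subseteq B_0(x)\cdot Y .$$
The last set is consistent, so $B_0(x)$ and $B_0^c(x)$ reject the same beliefs of $Y$. Hence $B(x)=B_0^c(x)\cdot Y=B_0(x)\cdot Y$.

*Lineages.* It suffices to trace each belief of $\mathrm{Norm}(c(x))$ back to $B_0$. If the belief lies in $c(x)$, use its lineage in $c$. Otherwise it lies in $\langle v\rangle$ for some $v+\in c(x)$. Then use the lineage of $v+$, since every valid set that contains $v+$ contains $\langle v\rangle$. This proves the claim.

We now prove existence by induction on the number of pairs $(x,\beta)$ with $\beta\notin B_0(x)$. By Lemma 4.2, each $t\in D$ has a view solution $c_t$. If $B_0^{c_t}\ne B_0$ for some $t$, apply the induction hypothesis to $B_0^{c_t}$, and then the claim.

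Otherwise $B_0(x)$ has view $c_t(x)$ for all $t$ and $x$. So $B_0(x)$ and $B_0(x)\cdot(B_0(y)\cdot B_0(z))$ have the same view for every $t$. They therefore give each value the same sign, and are equal. Thus $B=B_0$ is a stable solution.

Finally, given any view solution $c$, take a stable solution for $B_0^c$ and apply the claim. □

### A.4 Closed Sets

*Proof of Lemma 4.5.* Initially, a node $x$ is *locked* iff $p(x)$ is defined. An edge $z\to x$ is *live* if $x$ is unlocked or $z=p(x)$. A *component* is a strongly connected component of the live edges. It is *pending* if it contains both a live cycle and a locked node.

In one round we do the following for all pending components $S$ simultaneously. Let $\mathrm{Desc}(S)$ be the set of nodes reachable from $S$ by live edges. Let $M(S)$ be the set of nodes that reach $S$ by a path of $G$ inside $\mathrm{Desc}(S)$. Unlock all nodes of $M(S)$. After the round, $M(S)$ lies within one component. We repeat until no component is pending.

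*Number of rounds.* We show that a component $C$ that is pending after a round contains at least two components that were pending before it. The head of any newly live edge in $C$ lies in some $M(S)$, and then $S\subseteq C$. So if $C$ contained no previously pending component, it would have no new edges and would itself have been pending, a contradiction.

Suppose that it contains exactly one, $S$. Every node of $C$ is reached from $S$ by a live path in $C$. The last new edge on this path, if any, ends in $M(S)\subseteq\mathrm{Desc}(S)$, and the remaining edges were already live. Hence $C\subseteq\mathrm{Desc}(S)$. Every node of $C$ reaches $S$ inside $C$, so $C\subseteq M(S)$. Then $C$ has no locked node, a contradiction.

After $r$ rounds, a pending component thus has at least $2^r$ nodes. There are logarithmically many rounds, and each consists of parallel reachability computations. So the procedure is in NC.

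*Correctness.* Let $W^*$ be the set of nodes reachable from $R$ by live edges at the end.

Consider a locked node $x$ that becomes unlocked on behalf of $S$. Since $S$ contains a cycle, $x$ is reached from $S$ by a live path of positive length. The last edge of this path comes from $p(x)$. After the round, $x$ reaches $S$, and hence $p(x)$, by live edges. So $p(x)\in W^*$ whenever $x\in W^*$ is unlocked and $p(x)$ is defined. The same holds for a locked $x\in W^*$, whose only live incoming edge comes from $p(x)$. Thus $W^*$ is closed.

Let $W$ be closed, and suppose that $L=W\setminus W^*$ is nonempty. Each $x\in L$ has a live incoming edge from $W$. If $p(x)$ is defined, take the edge from $p(x)$. Otherwise take the last edge of a path from $R$ inside $W$. The tail of this edge is not in $W^*$, so it lies in $L$.

Consequently, a source component $S$ of the live graph restricted to $L$ contains a cycle. Since nothing is pending, all nodes of $S$ are unlocked. A path from $R$ to $S$ inside $W$ therefore enters $S$ by a live edge. The tail of this edge can lie neither in $W^*$ nor in $L\setminus S$, a contradiction. Hence $W\subseteq W^*$. □

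### A.5 Ties

*Proof of Proposition 4.7.* Membership in NP and coNP is unchanged.

In classes I and II the views form a chain. At a gate with tied operands, replace $X\circ Y$ by $\max(X\circ Y,\,Y\circ X)$. This operation is monotone and returns one of its arguments. So steps (a)–(c) of Appendix A.2 and the analysis of Algorithm 1 still apply, and step (d) is vacuous.

The resulting assignment satisfies the original equations for some way of breaking the ties. By step (e) it is a view solution of that network, and by Lemma 4.3 it lifts to a stable solution. It dominates the view solutions for all ways of breaking the ties, since these are optimistic for the new operation. This decides POSSIBLE. Using the minimum and pessimistic assignments decides CERTAIN in the same way.

The only new lower bound is for POSSIBLE in class III. Let $u\rightsquigarrow t$ and $w\rightsquigarrow t$ with $u\ne w$. Take a CNF formula whose clauses are all-positive or all-negative. Represent each variable by a user with tied parents $\langle u\rangle$ and $\langle w\rangle$. This user has $u+$ (true) or $w+$ (false), and either can be chosen.

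Represent each clause by a chain of users with tied parents, which selects the positive belief of one of its variables. Let $a_i$ and $b_j$ be the outputs for the positive and negative clauses, respectively. Then
$$(\{u-\}\cdot a_1)\cdots(\{u-\}\cdot a_k)\cdot(\{w-\}\cdot b_1)\cdots(\{w-\}\cdot b_l)\cdot\langle t\rangle$$
has $t+$ iff every $a_i$ has $u+$ and every $b_j$ has $w+$. This is possible iff the formula is satisfiable. □
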